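# Sampled States as a Universal Approximate Information State

Claude

*Autonomous unpublished manuscript*

***Abstract*— Approximate information state (AIS) theory bounds the cost of compressing the history of a partially observable Markov decision process (POMDP). When states are available in training, the bound is in terms of the error in the belief. On a large state space this error can stay constant for every memory of reasonable size. We give a representation that has a guarantee in every finite POMDP. The memory is a list of at most $k$ states, redrawn at each step from a predictor fitted to the true state by one-step maximum likelihood. Fitting uses no rewards and no gradients through time, and the training actions may be uniformly random. Suppose the fit is exact. Then, for every reward, both dynamic programming and asymmetric actor-critic on this memory come within $O\big(T\sqrt{(m+\log|\mathsf A|)\log (T+1)/k}\big)$ of every agent that retains $m$ bits per step, where $T$ is the horizon. No assumption is made on the dynamics or the sensor, and the number of states does not appear. In particular, $\tilde O(T^2\log(|\mathsf Y||\mathsf A|)/\epsilon^2)$ sampled states support a policy that is $\epsilon$-optimal among all history-dependent policies. If old samples are kept, the loss falls to $2\sqrt{mT/k}$. We prove that the resulting bit rate is worst-case optimal, up to a constant, among all encoders that do not depend on the reward.**

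## I. Introduction

### A. Motivation

An agent trained in a simulator can often be shown the true state during training, although it must later act on observations alone. Asymmetric actor-critic methods give this state to the critic [3], [4]. Sinha and Mahajan [1] proposed to use it for learning the agent's memory as well. Extending the AIS framework of [2], they bounded the resulting loss by three errors, one of which measures how well the memory reproduces the belief. In their experiments, adding these errors as auxiliary losses brought no gain. They left convergence open.

This raises a basic question: what does predicting the state guarantee when the memory is too small to hold the belief? On large state spaces this is the usual case. An accurate belief can require a number of bits linear in the number of states (Sec. III-B). A smaller memory trained only to predict the state might discard what the task needs. It might also work only for the policy that collected the data.

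Existing theory does not settle this. The guarantees of [5] need a tabular model, or low-rank dynamics with realizable model classes. Those of [6] need observability or a deterministic filter. The analysis in [7] takes the agent state as given and retains error terms that depend on it. Finite windows are justified under filter stability [8]. The quantization approach of [9] chooses memory states for a given control problem.

Samples are an old way to represent beliefs [10], and samples from a learned, history-conditioned belief have been used as policy inputs [11]. The closest guarantees we know are [12] and [13]. The first bounds the error of decisions made from a sampled belief using the $\alpha$-vectors of a given value function. The second proves near-optimality of planning with weighted particles. Its particle count scales with a worst-case importance ratio, which can be exponential in the horizon and the observation dimension. This is a known weakness of particle filters [14].

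We show that a short list of sampled states suffices in every POMDP, provided each list is drawn from the conditional law of the true state given the previous list, the action and the new observation. Such a list can be far from the belief. However, no agent of bounded information rate can profit much from the difference, whatever policy it follows (Theorem 1). With shared weights, the same holds at every fixed point of training (Theorem 2). We then determine the optimal bit rate of a reward-independent encoder (Theorems 3 and 4). Finally, we prove a global guarantee for asymmetric actor-critic on this representation (Theorem 5). To our knowledge, these are the first performance guarantees for a recursively sampled belief that hold in every POMDP with a sample count free of both the state space and importance ratios.

Two ingredients are borrowed. Training a filter one step at a time on its own outputs follows [15]. Conditioning on a random number of samples to remove correlations is the pinning argument of [16], [17]. The new step is to balance the information that pinning removes against the information that an agent adds over time. This makes the cost of changing the policy logarithmic in the one-step action probability ratio, although the trajectory probability ratio is exponential.

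### B. Notation Used

Random variables are uppercase, except in the lower-bound examples. Sets are sans serif and finite. We write $X_{1:t}=(X_1,\dots,X_t)$ and $X_{<t}=X_{1:t-1}$. Information is measured in nats unless stated otherwise, and $\tilde O$ hides logarithms of $T$ and $1/\epsilon$.

## II. Background

### A. Background on POMDPs

The state, observation and action spaces are $\mathsf S$, $\mathsf Y$ and $\mathsf A$. The pair $(S_1,Y_1)$ has a fixed law, and

$$S_{t+1}\sim P^{\mathsf S}(\cdot\mid S_t,A_t),\qquad Y_{t+1}\sim P^{\mathsf Y}(\cdot\mid S_{t+1},A_t).$$

A *reward* is a sequence of functions $r_t\colon\mathsf S\times\mathsf A\to[0,\infty)$ with $\sum_{t=1}^T\|r_t\|_\infty\le1$. The performance of a policy $\pi$ is $J(\pi)=\mathbb E^\pi\sum_t r_t(S_t,A_t)$. Its maximum over history-dependent policies is $J^\star$.

*Definition 1:* An *$m$-bit agent* forms, at each time $t$, a message $U_t$ from a set of at most $2^m$ elements. The message is a randomized function of $(U_{<t},A_{t-1},Y_t)$. The action $A_t$ is a randomized function of $U_{1:t}$. We write $J_m^\star$ for the best performance of such agents.

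This class contains every recurrent policy with $m$ bits of memory, however it was trained and however costly its update. It is larger than that, since all past messages may be kept.

### B. Background on information measures

We write $d_{\rm TV}$ for total variation distance, $D$ for relative entropy, $I$ for mutual information, and $h(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. We use the chain rule, the data processing inequality, and the standard relations

$$d_{\rm TV}\le\sqrt{D/2},\qquad d_{\rm TV}\le\sqrt{2h},\qquad h\le D/2, \tag{1}$$

$$\mathbb E\,D(P_{X|U}\,\|\,Q)=D(P_X\|Q)+I(X;U). \tag{2}$$

If $x$ is uniform on $\{\pm1\}^N$ and $Z$ takes at most $2^B$ values, then

$$\frac1N\sum_{i=1}^N\mathbb E\big|\mathbb E[x_i\mid Z]\big|\le\sqrt{2B/N}. \tag{3}$$

This random access bound (cf. [18]) follows from (1) and $\sum_iI(x_i;Z)\le I(x;Z)\le B$.

## III. Asymmetric approximate information states

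### A. The dynamic program and the resampled system

Let the memory $Z_t$ be a randomized function of

$$W_t:=(Z_{t-1},A_{t-1},Y_t),\qquad W_1:=Y_1.$$

The definition in [1] has three conditions: predicting the reward (P1), predicting the next memory (P2), and reproducing the belief (P3). The first two predictors may use the state, so a recursive memory satisfies (P1) and (P2) exactly. Let $\hat P^{\mathsf Z}_t(z'\mid s,z,a)$ be the exact kernel in (P2).

Given a decoder $\hat P^{\mathsf S}_t(s\mid z)$, the dynamic program of [1] sets $\hat V_{T+1}=0$ and

$$\hat V_t(z)=\max_a\sum_s\hat P_t^{\mathsf S}(s\mid z)\Big[r_t(s,a)+\sum_{z'}\hat P_t^{\mathsf Z}(z'\mid s,z,a)\hat V_{t+1}(z')\Big]. \tag{4}$$

Let $\hat\pi$ be a policy attaining these maxima.

We now allow an $m$-bit agent to consult $Z_{t-1}$ when forming $U_t$, and $Z_t$ when choosing $A_t$. A policy that depends only on $Z_t$ is then a $0$-bit agent. The benchmark $J^\star_m$ is unchanged.

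Define the *resampled system* by inserting one operation into each time step. After $Z_t$ and $U_t$ are formed, the state $S_t$ is replaced by a fresh draw $\hat S_t\sim\hat P_t^{\mathsf S}(\cdot\mid Z_t)$. The reward and the transition then use $\hat S_t$. Write $\hat{\mathbb P}$, $\hat{\mathbb E}$ and $\hat J$ for probability, expectation and performance in this system.

Given $(Z_t,A_t)$, the pair $(\hat S_t,Z_{t+1})$ is independent of the past. Backward induction therefore gives

$$\hat J(\pi)\le\hat J(\hat\pi)=\mathbb E\hat V_1(Z_1)\quad\text{for every agent }\pi. \tag{5}$$

### B. Why an accurate belief is too much to ask

Let $x\in\{\pm1\}^N$ and $i\in\{1,\dots,N\}$ be independent and uniform. The observation is $x$ and the state is $(i,x_i)$, so $|\mathsf S|=2N$. Take any $B$-bit memory $Z$ and any decoder, and set $a_{i,\pm}=\min\{1/N,\hat P^{\mathsf S}((i,\pm1)\mid Z)\}$.

The total variation distance between the belief and the decoded law is $1-\sum_i a_{i,x_i}$. Since $\sum_i(a_{i,+}+a_{i,-})\le1$,

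$$\mathbb E\sum_i a_{i,x_i}\le\frac12+\frac1{2N}\sum_i\mathbb E\big|\mathbb E[x_i\mid Z]\big|.$$

By (3), the error in (P3) is at least $\frac12-\sqrt{B/|\mathsf S|}$. A guarantee for small memories therefore cannot, in general, rest on this error being small.

## IV. Representation loss of a sampled AIS

### A. The sampled AIS

Fix $k\ge1$. Let $p$ be the law on $\{0,\dots,k\}$ with

$$p_j\propto(T+1)^{j/k}. \tag{6}$$

*Definition 2:* Given samplers $q_t(s\mid w)$, the *sampled AIS* is updated as follows. Draw $N_t\sim p$. Draw $X_t^1,X_t^2,\dots$ independently from $q_t(\cdot\mid W_t)$. Set

$$Z_t=(X_t^1,\dots,X_t^{N_t}).$$

Training data come from a behavior policy with $\mu_t(a\mid z)\ge1/\Lambda$. Uniformly random actions give $\Lambda=|\mathsf A|$. Let $\mathbb P^\mu$ be the law of the true system under $\mu$, and define

$$b_t(s\mid w)=\mathbb P^\mu(S_t=s\mid W_t=w),\qquad \hat P^{\mathsf S}_t(s\mid z)=\mathbb P^\mu(S_t=s\mid Z_t=z). \tag{7}$$

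Conditional laws on null events are arbitrary.

The sampler $q_t$ is fitted by minimizing $\mathbb E^\mu[-\ln q_t(S_t\mid W_t)]$. The law of $(W_t,S_t)$ depends only on the earlier samplers. Training is thus a sequence of $T$ supervised problems whose labels are the privileged states. The largest excess loss is

$$\xi:=\max_t\ \mathbb E^\mu D\big(b_t(\cdot\mid W_t)\,\|\,q_t(\cdot\mid W_t)\big).$$

We call the AIS *exactly fitted* if $\xi=0$. The choice $q_t=b_t$ always achieves this. Note that $b_t$ conditions on one step of data and is not the belief.

### B. An upper bound on the loss

Define

$$\alpha_m:=T\sqrt{\frac{\ln(T+1)\,\ln(2^m\Lambda)}{k}}. \tag{8}$$

For an agent $\pi$, define the coverage coefficient

$$C(\pi):=\max_t\sum_w\frac{\hat{\mathbb P}^\pi(W_t=w)^2}{\mathbb P^\mu(W_t=w)}.$$

It is always finite, and it multiplies only the fitting error.

**Theorem 1:** For every POMDP, every reward and every $m$-bit agent $\pi$,

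$$|J(\pi)-\hat J(\pi)|\le\alpha_m+T\sqrt{2C(\pi)\xi}. \tag{9}$$

In particular, one exactly fitted sampled AIS satisfies, for all rewards and all $m\ge0$,

$$J(\hat\pi)\ge J_m^\star-2\alpha_m. \tag{10}$$

The proof is in Appendix I. It tracks how far the law of the memory, given the agent's messages, is from its training law. One action and one message raise this relative entropy by at most $\ln(2^m\Lambda)$. Resampling lowers it. By the choice (6), the decoder's error is about $\ln(T+1)/k$ times the amount removed. Over an episode, no more can be removed than was added.

The construction does not use $m$. It therefore adapts to any structure that lets a small agent perform well.

**Corollary 1:** Let $\epsilon\le1/2$, and let the AIS be exactly fitted under uniformly random actions. Then $J(\hat\pi)\ge J^\star-\epsilon$ for every reward in each of the following cases.

1) The POMDP is arbitrary and $k\ge4T^2\ln(T+1)\ln(|\mathsf Y||\mathsf A|)/\epsilon^2$.

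2) Each matrix $P^{\mathsf S}(\cdot\mid\cdot,a)$ has rank at most $d$, and $k\ge C_1T^2\ln(T+1)\big(d\ln(T/\epsilon)+\ln|\mathsf A|\big)/\epsilon^2$ for an absolute constant $C_1$.

In the first case, $k$ is linear in the number of bits in an observation. In the second, it does not depend on the observations, and the factorization need not be known.

For comparison, let a uniformly random static state in $\{0,1\}^T$ be revealed one bit per step. A filter that only reweights and resamples $k$ prior draws has a consistent particle at the end with probability at most $k2^{-T}$. The sampled AIS needs $\tilde O(T^2/\epsilon^2)$ samples.

### C. Shared weights and infinite horizon

Now take $r_t=(1-\gamma)\gamma^{t-1}r$ with $0\le r\le1$ and $\gamma\in(0,1)$. Use a stationary behavior policy and one sampler $q$ at all times. Put $T=1/(1-\gamma)$ in (6) and (8). In (7), replace $\mathbb P^\mu$ by the law of $(S_t,W_t,Z_t)$ averaged over $t$ with weights $(1-\gamma)\gamma^{t-1}$.

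Call $q$ a *fixed point* if it minimizes the log loss on the data that it generates.

**Theorem 2:** A fixed point exists. At every fixed point, the stationary policy $\hat\pi$ given by the discounted form of (4) satisfies $J(\hat\pi)\ge J_m^\star-2\alpha_{m+1}$ for all $r$ and $m$.

Corollary 1 and Theorem 2 are proved in Appendix II.

### D. The optimal bit rate

We return to a finite horizon. In the *cumulative* sampled AIS, old samples and actions are kept:

$$Z_t=(Z_{t-1},A_{t-1},X_t^1,\dots,X_t^{N_t}).$$

Here $N_t$ is uniform on $\{0,\dots,k-1\}$, and $q_t=b_t$.

**Theorem 3:** For the cumulative sampled AIS, every reward and every $m$,

$$J(\hat\pi)=\hat J(\hat\pi)\ge J_m^\star-2\sqrt{mT/k}.$$

An *encoder of rate $B$* emits, at each time, one of at most $2^B$ symbols. The symbol is a randomized function of its earlier symbols, the earlier actions and the current observation. Every recursive memory of $B$ bits is such an encoder.

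Theorem 3 gives a reward-independent encoder of rate $O(mT\log|\mathsf S|/\epsilon^2)$ with loss $\epsilon$, for $m\ge1$. This rate cannot be improved in general.

**Theorem 4:** There are absolute constants $c_0,C_0>0$ with the following property. Let $m,n\ge1$ be integers, let $T=2L$ with $L$ odd, and let $\epsilon\le1/12$. Suppose $n\ge C_0T\log_2(mnT/\epsilon)$. Then there are dynamics and a sensor, with $\log_2|\mathsf S|\le2n$, for which every encoder of rate

$$B\le c_0\,mnT/\epsilon^2$$

fails on some reward: every policy based on its symbols and the past actions has performance below $J_m^\star-\epsilon$.

The proofs are in Appendices III and IV. In this range, the price of not knowing the reward is a factor $\Theta(T\log|\mathsf S|/\epsilon^2)$ in bit rate, and storing posterior samples attains it.

## V. Reinforcement learning with a sampled AIS

### A. Asymmetric actor-critic

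Fit the sampled AIS of Definition 2 and freeze it. Let $\pi^1$ be the uniform policy. For a policy $\pi^i_t(a\mid z)$, let $\tilde Q^i_t(s,z,a)$ be its asymmetric action-value function in the true system. Define

$$\bar Q^i_t(z,a)=\sum_s\hat P_t^{\mathsf S}(s\mid z)\,\tilde Q_t^i(s,z,a).$$

By (7), this is the regression of $\tilde Q_t^i(S_t,Z_t,A_t)$ on $(Z_t,A_t)$ under $\mu$. No explicit decoder is needed.

Let $Q_t^i$ be any $[0,1]$-valued estimates with $\mathbb E^\mu\big[(Q_t^i-\bar Q_t^i)(Z_t,A_t)^2\big]\le\zeta$. For $i=1,\dots,M$, update the actor by

$$\pi_t^{i+1}(a\mid z)\propto\pi_t^i(a\mid z)\exp\big(\eta Q_t^i(z,a)\big),\qquad\eta=\sqrt{8\ln|\mathsf A|/M}. \tag{11}$$

Weighting an asymmetric critic by an approximate belief appears in [1], [6]. The analysis of (11) through exponential weights follows [20].

**Theorem 5:** For every POMDP, every reward and every $m$-bit agent $\pi$,

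$$J(\pi)-\frac1M\sum_{i=1}^MJ(\pi^i)\le2\alpha_m+T\sqrt{\frac{\ln|\mathsf A|}{2M}}+2T\sqrt{C(\pi)}\Big(\sqrt{2\xi}+\sqrt{\Lambda\zeta}\Big).$$

The proof is in Appendix V. The last term vanishes when the supervised problems are solved exactly. Otherwise it involves coverage of the comparison agent only.

### B. Where the privileged state is needed

With the decoder (7), the program (4) has transitions $\mathbb P^\mu(Z_{t+1}\mid Z_t,A_t)$ and rewards $\mathbb E^\mu[r_t(S_t,A_t)\mid Z_t,A_t]$. These are the quantities estimated by a learner that never sees the state and treats $Z_t$ as Markov. By (10), that learner has the same representation loss bound $2\alpha_m$ as in Theorem 5. So once the state has been used to fit the memory exactly, a privileged critic is not needed for this guarantee.

The training target does matter. The implementation in [1] matches only the conditional mean of the state. Suppose $S$ is uniform on $\{\pm1\}^2$, and the agent observes the product of its coordinates and is rewarded for reporting it. The conditional mean is zero, so a constant memory matches it perfectly and loses $1/2$. Our results concern fitting the whole one-step conditional law.

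## VI. Conclusions

A memory trained only to predict the state need not approximate the belief to be useful for control. In every POMDP, a list of recursively sampled states competes with all agents of bounded information rate, for all rewards at once. The length of the list does not depend on the state space.

These results concern the information that the representation keeps. They do not make planning easy, which is PSPACE-hard in general [22]. The one-step conditional law may be hard to fit, and $C(\pi)$ can be exponential in $T$ under poor exploration. Theorem 5 treats training in two stages, and simultaneous training remains open. For memories that discard old samples, our upper and lower bounds differ by a factor of order $T\log T$ when $m\ge\log_2\Lambda$.

## Appendix I: Proof of Theorem 1

Fix an $m$-bit agent $\pi$. In both systems, draw $k+1$ samples $X_t^{1:k+1}$ at each step and store the first $N_t$. In the resampled system, $S_t$ denotes the state before replacement. That system has three properties.

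- **(F1)** Given $(U_{1:t},Z_t,A_t)$, the pair $(S_{t+1},Y_{t+1})$ has law $\mathbb P^\mu(\cdot\mid Z_t,A_t)$.
- **(F2)** Given $(U_{1:t},W_t)$, the state $S_t$ has law $b_t(\cdot\mid W_t)$ and is independent of $(N_t,X_t^{1:k+1})$.
- **(F3)** $\hat{\mathbb P}(W_t=w)\le\Lambda^{t-1}\mathbb P^\mu(W_t=w)$ for all $w$.

We check these together by induction on $t$. The two systems agree until the first replacement, so (F2) and (F3) hold at $t=1$.

Under $\mu$, the action $A_t$ is independent of $S_t$ given $Z_t$. Hence $\mathbb P^\mu(S_t\mid Z_t,A_t)=\hat P^{\mathsf S}_t(\cdot\mid Z_t)$, which is also the conditional law of $\hat S_t$. This gives (F1). Conditioning on $Y_{t+1}$ gives (F2) at time $t+1$, because messages and samples are generated without access to the state. The kernels leading from $W_t$ to $W_{t+1}$ then differ only in the action probabilities, by a factor of at most $\Lambda$. This gives (F3) at time $t+1$.

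By (F3), null events in (7) are never used, and $C(\pi)\le\Lambda^{T-1}$.

Let $e_t$ be the total variation distance, under $\hat{\mathbb P}$, between the laws of $(U_{1:t},Z_t,S_t)$ and $(U_{1:t},Z_t,\hat S_t)$.

**Lemma 1:** $\sum_{t=1}^Te_t\le\alpha_m+T\sqrt{2C(\pi)\xi}$.

*Proof:* Set $\kappa=\ln(2^m\Lambda)$ and $\rho=\ln(T+1)/k$. For $0\le j\le k+1$, define

$$\begin{aligned}
\bar D_t&=\hat{\mathbb E}\,D\big(\hat{\mathbb P}(W_t\mid U_{1:t})\,\|\,\mathbb P^\mu(W_t)\big),\\
D_t(j)&=\hat{\mathbb E}\,D\big(\hat{\mathbb P}(X_t^{1:j}\mid U_{1:t})\,\|\,\mathbb P^\mu(X_t^{1:j})\big),\\
D_t^+&=\hat{\mathbb E}\,D\big(\hat{\mathbb P}(Z_t\mid U_{1:t})\,\|\,\mathbb P^\mu(Z_t)\big)=\sum_{j=0}^kp_jD_t(j).
\end{aligned}$$

Both systems generate the samples from $W_t$ by the same kernel. Data processing gives $0=D_t(0)\le D_t(j)\le\bar D_t$.

*Step 1: information added.* We have

$$\begin{aligned}
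\bar D_{t+1}&\overset{(a)}{\le}\hat{\mathbb E}\,D\big(\hat{\mathbb P}(W_{t+1}\mid U_{1:t})\,\|\,\mathbb P^\mu(W_{t+1})\big)+m\ln2\\
&\overset{(b)}{=}D_t^++\hat{\mathbb E}\,D\big(\pi_t(\cdot\mid U_{1:t},Z_t)\,\|\,\mu_t(\cdot\mid Z_t)\big)+m\ln2\\
&\le D_t^++\kappa.
\end{aligned} \tag{12}$$

Step $(a)$ uses (2) and $I(W_{t+1};U_{t+1}\mid U_{1:t})\le m\ln2$. Step $(b)$ is the chain rule over $(Z_t,A_t,Y_{t+1})$, in which the observation contributes zero by (F1).

Similarly, $\bar D_1\le\kappa$. Iterating (12), and separately summing it over $t$, gives

$$\bar D_t\le T\kappa,\qquad\sum_{t=1}^T(\bar D_t-D_t^+)\le T\kappa. \tag{13}$$

*Step 2: information removed.* Let $X_t'=X_t^{N_t+1}$ be the first sample that is not stored. By the chain rule,

$$d_t:=\hat{\mathbb E}\,D\big(\hat{\mathbb P}(X'_t\mid U_{1:t},Z_t)\,\|\,\mathbb P^\mu(X'_t\mid Z_t)\big)=\sum_{j=0}^kp_j\big[D_t(j+1)-D_t(j)\big].$$

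By (6), $p_j-p_{j-1}=(1-e^{-\rho})p_j\le\rho p_j$ for $j\ge1$. Also,

$$p_0=\frac{e^{-\rho k}(1-e^{-\rho})}{1-e^{-\rho(k+1)}}\le\frac\rho T.$$

Put $g_j=\bar D_t-D_t(j)\ge0$. Summation by parts gives

$$\begin{aligned}
d_t&=p_0g_0+\sum_{j=1}^k(p_j-p_{j-1})g_j-p_kg_{k+1}\\
&\le\frac\rho T\bar D_t+\rho(\bar D_t-D_t^+).
\end{aligned} \tag{14}$$

With (13), this yields $\sum_td_t\le2\rho T\kappa$. By Cauchy–Schwarz,

$$\sum_t\sqrt{d_t/2}\le T\sqrt{\rho\kappa}=\alpha_m. \tag{15}$$

*Step 3: from the extra sample to the state.* Let $v_t(w)=d_{\rm TV}\big(b_t(\cdot\mid w),q_t(\cdot\mid w)\big)$. We pass from $S_t$ to $\hat S_t$ in three moves, keeping $(U_{1:t},Z_t)$ fixed.

1) Replace $S_t$ by $X'_t$. By (F2), this changes the joint law by at most $\hat{\mathbb E}v_t(W_t)$ in total variation.

2) Replace $X_t'$ by a fresh draw from $\mathbb P^\mu(X'_t\mid Z_t)$. By (1), the change is at most $\sqrt{d_t/2}$.

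3) Replace that draw by $\hat S_t$. The two conditional laws are $\mathbb E^\mu[q_t(\cdot\mid W_t)\mid Z_t]$ and $\mathbb E^\mu[b_t(\cdot\mid W_t)\mid Z_t]$. The change is at most $\hat{\mathbb E}\bar v_t(Z_t)$, where $\bar v_t(z)=\mathbb E^\mu[v_t(W_t)\mid Z_t=z]$.

By Jensen's inequality and (1), $\mathbb E^\mu\bar v_t^2\le\mathbb E^\mu v_t^2\le\xi/2$. The likelihood ratio $\hat{\mathbb P}/\mathbb P^\mu$ of $W_t$ has second moment at most $C(\pi)$. So does that of $Z_t$, which is its conditional expectation given $Z_t$.

By Cauchy–Schwarz, the first and third moves each cost at most $\sqrt{C(\pi)\xi/2}$. Summing over $t$ and using (15) proves the lemma. ∎

Now let $\tilde V_t(s,z,u_{1:t})\in[0,1]$ be the reward-to-go of $\pi$ in the true system. Its Bellman equation gives

$$\hat{\mathbb E}\tilde V_t(\hat S_t,Z_t,U_{1:t})=\hat{\mathbb E}\big[r_t(\hat S_t,A_t)+\tilde V_{t+1}(S_{t+1},Z_{t+1},U_{1:t+1})\big].$$

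Also, $\hat{\mathbb E}\tilde V_1(S_1,Z_1,U_1)=J(\pi)$. Summing over $t$,

$$\hat J(\pi)-J(\pi)=\sum_t\hat{\mathbb E}\big[\tilde V_t(\hat S_t,Z_t,U_{1:t})-\tilde V_t(S_t,Z_t,U_{1:t})\big]. \tag{16}$$

The $t$-th term has absolute value at most $e_t$, so Lemma 1 proves (9). If $\xi=0$, then (5) and (9) give

$$J(\pi)\le\hat J(\pi)+\alpha_m\le\hat J(\hat\pi)+\alpha_m\le J(\hat\pi)+\alpha_0+\alpha_m.$$

This proves (10). ∎

## Appendix II: Proofs of Corollary 1 and Theorem 2

*Corollary 1, case 1.* A deterministic optimal policy is an $m$-bit agent with $U_t=Y_t$ and $2^m=|\mathsf Y|$. Apply (10).

*Corollary 1, case 2.* A *plan* at time $t$ consists of an action $a$ and a deterministic rule for later actions based on later observations. Its value, as a function of the state, is

$$r_t(s,a)+\sum_{s'}P^{\mathsf S}(s'\mid s,a)g(s')$$

for some $g$ with values in $[0,1]$. For fixed $a$, the second term lies in the sup-norm unit ball of a space of dimension at most $d$. By the volume bound, there is a set of at most $|\mathsf A|(1+4T/\epsilon)^d$ plans whose values form an $\epsilon/(2T)$-net.

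Consider the following agent. After each observation, it takes the continuation of its current plan, starting from an optimal policy. It replaces this continuation by the nearest plan in the net and uses that plan's index as its message. Each replacement costs at most $\epsilon/(2T)$. Hence $J_m^\star\ge J^\star-\epsilon/2$ for $2^m=|\mathsf A|(1+4T/\epsilon)^d$. Apply (10). ∎

*Theorem 2.* Let $\mathbb P^\mu_q$ be the discounted law generated by $q$. It is continuous in $q$, being a uniform limit of polynomials. The log-loss minimizers are the kernels $q'$ satisfying

$$\mathbb P_q^\mu(s,w)=\mathbb P_q^\mu(w)\,q'(s\mid w)\quad\text{for all }s,w.$$

This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point.

At any fixed point, use the discounted law as the reference $\mathbb P^\mu$ in Appendix I. For a noninitial input $w=(z,a,y)$,

$$\mathbb P^\mu(s',w)=\gamma\,\mathbb P^\mu(z)\,\mu(a\mid z)\sum_s\hat P^{\mathsf S}(s\mid z)P^{\mathsf S}(s'\mid s,a)P^{\mathsf Y}(y\mid s',a).$$

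Initial inputs carry $1-\gamma$ times their time-one law. Thus (F1) and (F2) still hold, and by induction the resampled system avoids null events. The calculation in (12) becomes

$$\bar D_1\le\kappa+\ln\frac1{1-\gamma},\qquad\bar D_{t+1}\le D_t^++\kappa+\ln\frac1\gamma.$$

Let $\bar D$, $D^+$ and $\bar d$ be the discounted averages of $\bar D_t$, $D_t^+$ and $d_t$. They are finite because $\bar D_t$ grows at most linearly. The binary entropy of $\gamma$ is at most $\ln2$, so

$$\bar D\le\gamma D^++\kappa',\qquad\kappa':=\kappa+\ln2.$$

Since $0\le D^+\le\bar D$, we obtain $\bar D\le T\kappa'$ and $\bar D-D^+\le\kappa'$. Then (14) gives $\bar d\le2\rho\kappa'$.

At a fixed point, $e_t\le\sqrt{d_t/2}$. Since $0\le\tilde V_t\le\gamma^{t-1}$, equation (16) gives

$$|J(\pi)-\hat J(\pi)|\le\sum_t\gamma^{t-1}\sqrt{d_t/2}\le T\sqrt{\bar d/2}\le\alpha_{m+1}.$$

The conclusion follows from (5) as before. ∎

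## Appendix III: Proof of Theorem 3

Fix an $m$-bit agent $\pi$. Properties (F1)–(F3) hold with the same proof. Put $F_t=(U_{<t},Z_{t-1},A_{t-1})$.

Since $Z_t$ contains $(Z_{t-1},A_{t-1})$, property (F1) implies

$$\hat{\mathbb P}(S_t\mid Z_t,U_{<t})=\hat P_t^{\mathsf S}(\cdot\mid Z_t). \tag{17}$$

By (F2), the state is exchangeable with the samples given $(F_t,U_t)$. Therefore, under $\hat{\mathbb P}$,

$$\begin{aligned}
I(S_t;U_t\mid Z_t,U_{<t})&=\frac1k\sum_{j=0}^{k-1}I(X_t^{j+1};U_t\mid F_t,X_t^{1:j})\\
&=\frac1kI(X_t^{1:k};U_t\mid F_t)\le\frac{m\ln2}k.
\end{aligned} \tag{18}$$

Sum out the observations. The true system then generates $S_t$, $Z_t$, $U_t$ and $A_t$ in turn. The message is drawn from a kernel $G_t(u\mid S_t,Z_t,U_{<t})$, which is the same in the resampled system. Call the true path law $\mathbb P$. Let $\mathbb Q$ be the path law obtained by replacing $G_t$ with

$$\bar G_t(u\mid z,u_{<t})=\sum_s\hat P^{\mathsf S}_t(s\mid z)\,G_t(u\mid s,z,u_{<t}).$$

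We claim that $(S_t,Z_t,U_{1:t})$ under $\mathbb Q$ has the law of $(\hat S_t,Z_t,U_{1:t})$ under $\hat{\mathbb P}$. If this holds at $t-1$, the laws of $(S_t,Z_t,U_{<t})$ agree, as they also do at $t=1$. By (17), given $(Z_t,U_{<t})$, both state–message pairs then have the product law $\hat P_t^{\mathsf S}\otimes\bar G_t$. This proves the claim.

It follows that the expected total reward under $\mathbb Q$ is $\hat J(\pi)$, and that $\mathbb P\ll\mathbb Q$. Let $h_t=h(G_t,\bar G_t)$, evaluated along the path. By (1) and (18),

$$\mathbb E_{\mathbb Q}h_t\le\frac{m\ln2}{2k}.$$

Let $\ell_t=\prod_{i\le t}G_i/\bar G_i$ be the likelihood ratio, with $\ell_0=1$. Let $\tau$ be the first time at which $\ell_t\ge4$, or $T$ if there is none. Telescoping gives

$$1-\mathbb E_{\mathbb Q}\sqrt{\ell_\tau}=\sum_t\mathbb E_{\mathbb Q}\big[\mathbf 1\{t\le\tau\}\sqrt{\ell_{t-1}}\,h_t\big]\le\frac{Tm\ln2}k.$$

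By (1), the laws of the paths stopped at $\tau$ are within total variation distance $v:=\sqrt{2Tm\ln2/k}$.

For the event $E=\{\ell_\tau\ge4\}$, we have $3\mathbb Q(E)\le\mathbb P(E)-\mathbb Q(E)\le v$. Outside $E$, the stopped path is the whole path. So for every event $E'$,

$$\mathbb Q(E')-\mathbb P(E')\le\mathbb Q(E'\setminus E)-\mathbb P(E'\setminus E)+\mathbb Q(E)\le\tfrac43v\le2\sqrt{mT/k}.$$

Hence $|J(\pi)-\hat J(\pi)|\le2\sqrt{mT/k}$. Taking $m=0$ gives $J(\hat\pi)=\hat J(\hat\pi)$, and (5) completes the proof. ∎

## Appendix IV: Proof of Theorem 4

Set $\beta=8\epsilon/\sqrt L$, $K=\lfloor n/(4\beta^2)\rfloor$ and $\nu=3K2^{-n/4}$. For large enough $C_0$, we have $K\ge2$ and $\nu\le\beta^2/1000$. For small enough $c_0$, we have $B\le10^{-5}mK$.

*Step 1: a codebook.* We use soft covering [19]. Given codewords $c(\theta)\in\{\pm1\}^K$ for $\theta\in\{1,\dots,2^n\}$, define for $u\in\{\pm1\}^K$

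$$\begin{aligned}
f(u)&=2^{-n}\sum_\theta\prod_{l=1}^K\big(1+\beta c_l(\theta)u_l\big),\\
f_j(u)&=2^{-n}\sum_\theta\big(c_j(\theta)-\beta u_j\big)\prod_{l=1}^K\big(1+\beta c_l(\theta)u_l\big).
\end{aligned}$$

For independent uniform codewords, $f(u)$ has mean $1$ and variance at most $2^{-n}(1+\beta^2)^K\le2^{-n/2}$. Each $f_j(u)$ has mean $0$ and variance at most $4\cdot2^{-n/2}$. We may therefore fix a codebook such that, for uniform $u$,

$$\mathbb E_u|f(u)-1|+\sum_j\mathbb E_u|f_j(u)|\le\nu. \tag{19}$$

*Step 2: the system.* The actions are $1,\dots,K$. A hidden sign $\sigma$ is drawn uniformly at the start. There are $L$ rounds of two steps. Each round draws fresh, independent, uniform $\theta$ and $i\in\{1,\dots,m\}$.

- The first observation is a table $x\in\{\pm1\}^{m\times K}$. Given $(i,\theta)$, its entries are independent. Entry $x_{ij}$ has mean $\beta c_j(\theta)$, and entries outside row $i$ have mean zero.
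- If the agent then plays $j$, the second observation is $(i,\sigma c_j(\theta))$.

The state consists of the time, $\sigma$, the current $(i,\theta)$ and all past actions. For large enough $C_0$, it has at most $2n$ bits.

There is one reward for each sequence $j_{1:L}$. It pays $1$ at time $T$ if all of the following hold, and nothing otherwise:

- the first action of each round $\ell$ was $j_\ell$;
- all other actions before time $T$ were $1$;
- $A_T$ names $\sigma$, with $1$ for $+1$ and $2$ for $-1$.

*Step 3: an $m$-bit agent.* In round $\ell$, the agent stores column $j_\ell$ and plays $j_\ell$. It then stores the sign $x_{ij_\ell}\,\sigma c_{j_\ell}(\theta)$. These $L$ signs equal $\sigma$ independently with probability $(1+\beta)/2$. The agent reports their majority.

Write $L=2r+1$. Let $\psi(z)$ be the mean of the majority of $L$ independent signs of mean $z$. Since $L\beta^2\le4/9$, for $0\le z\le\beta$,

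$$\psi'(z)=L\binom{2r}r4^{-r}(1-z^2)^r\ge\sqrt{L/2}\,\Big(1-\frac{L\beta^2}2\Big)\ge\frac{\sqrt L}2.$$

Hence, for each of these rewards,

$$J_m^\star\ge\tfrac12+\tfrac14\beta\sqrt L=\tfrac12+2\epsilon. \tag{20}$$

*Step 4: any encoder.* Fix an encoder of rate $B$. Forcing a policy to play the prescribed actions before time $T$ cannot lower its reward, so assume that it plays them.

Let $V_\ell$ collect all encoder symbols and all second observations through round $\ell$. Let $X$ be the symbol emitted at the first step of round $\ell$, and put $F=(V_{\ell-1},X,i)$.

Given $V_{\ell-1}$, the tuple $(i,\theta,x,X)$ is independent of $\sigma$. The round's second symbol is a randomized function of $F$ and the second observation. Writing $c_j=c_j(\theta)$,

$$\begin{aligned}
I(\sigma;V_\ell\mid V_{\ell-1})&=I(\sigma;\sigma c_{j_\ell}\mid F)\\
&\le\ln2-H(c_{j_\ell}\mid F)\le\mathbb E\big(\mathbb E[c_{j_\ell}\mid F]\big)^2.
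\end{aligned} \tag{21}$$

The last step bounds relative entropy by the $\chi^2$ divergence.

Let $u$ be row $i$ of $x$. Its density with respect to the uniform law is $f$, and

$$\mathbb E[c_j\mid x,F]=\beta x_{ij}+f_j(u)/f(u).$$

The last term has absolute value at most $2$. By (19), its mean absolute value is at most $\nu$. Thus

$$\mathbb E\big(\mathbb E[c_j\mid F]\big)^2\le2\beta^2\,\mathbb E\big|\mathbb E[x_{ij}\mid F]\big|+4\nu. \tag{22}$$

By (19), the law of $(x,i)$ is within $L^1$ distance $\nu$ of uniform. Moreover, $\mathbb E|\mathbb E[x_{ij}\mid F]|=\max_{|g|\le1}\mathbb E[g(F)x_{ij}]$. This quantity therefore changes by at most $\nu$ when $(x,i)$ is made uniform. Applying (3) conditionally on $V_{\ell-1}$ gives

$$\frac1K\sum_{j=1}^K\mathbb E\big|\mathbb E[x_{ij}\mid F]\big|\le\sqrt{\frac{2B}{mK}}+\nu. \tag{23}$$

The joint law of $(F,x,\theta)$ does not depend on $j_\ell$, because the encoder does not know the reward and has not yet seen that action. Average (21) over uniform $j_{1:L}$ and sum over rounds. By (22) and (23), some reward satisfies

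$$I(\sigma;V_L)\le L\Big(2\beta^2\sqrt{2\cdot10^{-5}}+6\nu\Big)\le0.015\,L\beta^2\le\epsilon^2.$$

By (1), every policy names $\sigma$ with probability at most $\frac12+\epsilon/\sqrt2$ for this reward. Comparing with (20) proves the theorem. ∎

## Appendix V: Proof of Theorem 5

All expectations $\hat{\mathbb E}$ below are under the comparison agent $\pi$. Let

$$\tilde V_t^i(s,z)=\sum_a\pi_t^i(a\mid z)\tilde Q_t^i(s,z,a).$$

For a function $Q$, write $Q(z,\pi^i)$ for its average over $a\sim\pi_t^i(\cdot\mid z)$. The Bellman equation gives

$$\hat{\mathbb E}\tilde Q_t^i(\hat S_t,Z_t,A_t)=\hat{\mathbb E}\big[r_t(\hat S_t,A_t)+\tilde V^i_{t+1}(S_{t+1},Z_{t+1})\big].$$

Therefore,

$$\begin{aligned}
\hat J(\pi)-J(\pi^i)&\overset{(a)}{=}\sum_t\hat{\mathbb E}\big[\tilde Q_t^i(\hat S_t,Z_t,A_t)-\tilde V_t^i(S_t,Z_t)\big]\\
&\overset{(b)}{\le}\sum_t\hat{\mathbb E}\big[\bar Q_t^i(Z_t,A_t)-\bar Q_t^i(Z_t,\pi^i)\big]+\sum_te_t.
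\end{aligned} \tag{24}$$

Step $(a)$ is a telescoping sum. Step $(b)$ replaces $S_t$ by $\hat S_t$ at cost $e_t$. It then averages over $\hat S_t$, whose law given $(Z_t,A_t)$ is the decoder.

Next, replace $\bar Q_t^i$ by $Q_t^i$. Under $\hat{\mathbb P}$, the likelihood ratio of $Z_t$ has second moment at most $C(\pi)$ with respect to $\mathbb P^\mu$. With any action rule, that of the memory–action pair has second moment at most $\Lambda C(\pi)$. By Cauchy–Schwarz, the replacement changes each summand in (24) by at most $2\sqrt{\Lambda C(\pi)\zeta}$.

For fixed $(t,z)$, the update (11) is exponential weights with gains in $[0,1]$. By [21, Theorem 2.2], for every action $a$,

$$\sum_{i=1}^M\big[Q_t^i(z,a)-Q_t^i(z,\pi^i)\big]\le\sqrt{M\ln|\mathsf A|/2}.$$

The law of $(Z_t,A_t)$ in (24) does not depend on $i$, so this bound applies inside the expectation. Averaging (24) over $i$ gives

$$\hat J(\pi)-\frac1M\sum_iJ(\pi^i)\le T\sqrt{\frac{\ln|\mathsf A|}{2M}}+2T\sqrt{\Lambda C(\pi)\zeta}+\sum_te_t.$$

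Finally, (16) gives $J(\pi)\le\hat J(\pi)+\sum_te_t$. Bounding both sums by Lemma 1 completes the proof. ∎
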